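\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fire}{fire}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A recurrent neural network with ever changing representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent net of $N$ noisy binary neurons is taught a dictionary of $p$ pairs of random words, once. Afterwards it hears the two languages on alternate days, is never again told which words belong together, and relearns its own responses with a local rule. Its synapses decay, and are updated once a day. Suppose that the noise in the words and the (non-zero) noise in the potentials are weak, that $p$ is at most a small constant times $N$, and that the misfiring probability and the decay satisfy an explicit inequality. We prove that the net then translates all words, up to a small fraction of wrong bits, for $e^{cN}$ days. Meanwhile the attractor that represents a word, and every weight matrix, become nearly orthogonal to their former values within a number of days that does not depend on $N$. If the inequality is reversed, the representations of a word and of its translation move apart.

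\medskip\noindent
\textbf{Keywords:} recurrent neural network, local learning rule, double dynamics, roaming fixed points, representational drift, memory lifetime, cavity method
\end{abstract}

\section{Introduction}

The aim of this article is to show that a neural net can keep a large amount of information for a very long time, although neither the patterns that represent the information nor the synapses that store it stay the same.

Heerema and van Leeuwen \cite{HL} considered a net that cannot switch off its learning, and that is exposed to noisy versions of a fixed set of words. Under their energy saving rule \cite{HL99} the pattern learned last becomes a fixed point. They found numerically that the fixed point of a word roams, and concluded that the brain need not represent fixed information in a fixed way. (Their formula for the average weights was later corrected in \cite{LW}.) In their model, however, each presentation imposes a noisy copy of the same word on all neurons. The representation therefore cannot get far, and the memory is taught anew all the time. In the brain the changes have since been found to accumulate while behaviour remains the same, a phenomenon known as representational drift \cite{Ziv,Veldt}. So the question behind \cite{HL} is whether a memory survives when nothing pulls its representation back and nobody teaches it again.

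We study this question for a child who learns a dictionary. There are two languages of $p$ words each. On the first two days a teacher gives a word and its translation similar representations in a recurrent net of $N$ neurons. From then on the child hears one language on even days and the other on odd days, in any order. This input says nothing about which of the $p!$ dictionaries was taught. Each neuron misfires with a probability $b$, the net learns whatever state it ends up in, and all weights shrink by a factor $\rho<1$ per day. Put $q=1-2b$, and suppose that
\begin{equation}\label{cond}
q>\rho\,(1-q^2).
\end{equation}
This holds for every $\rho$ if $b\le0.19$. Let the noise in the potentials be weak but non-zero, and let the noise in the words and the load $p/N$ lie below small constants. We prove that, for $e^{cN}$ days,
\begin{itemize}
\item every word is translated correctly, up to a small fraction of its bits;
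\item every word has an approximate fixed point with a basin of radius proportional to $N$;
\item the representations of a word on days $n$ and $m$ have an overlap close to $q^{|n-m|}$, and the weight matrices too decorrelate exponentially fast, up to a small remainder.
\end{itemize}
Thus the net keeps of the order of $N\log N$ bits while its representations are replaced exponentially many times. If (\ref{cond}) is strictly reversed, then over any fixed number of days the overlap between the representations of a word and of its translation decays as $q^n$. The precise statements are theorems \ref{main}, \ref{perf} and \ref{split}.

The idea that plasticity can follow a drifting code is not ours. The closest work is that of Kossio \emph{et al} \cite{Kossio}, in which assemblies exchange all their neurons while remaining attached to the same inputs and outputs, and that of Rule and O'Leary \cite{Rule}, in which a readout tracks a changing code without error feedback. See also \cite{Fauth} for rehearsal under synaptic turnover and \cite{Qin} for drift caused by noisy Hebbian learning. These studies rely on simulations and on reduced descriptions. Nets with double dynamics have been treated by dynamical mean-field theory \cite{Clark,Hara}, and error propagation in rewritable key--value memories is analysed in \cite{Delta,Misread}. The classical theorems on retrieval of a linear number of patterns \cite{Newman,KP} concern fixed patterns and fixed weights. We know of no earlier proof that a linear number of freely drifting representations keep their meaning for an exponentially long time.

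The difficulty is that the net is trained on its own errors. On every day a positive fraction of the potentials has the wrong sign, so these errors cannot be excluded by a union bound. Nor is it enough to know that they are few. Errors of a small density $\epsilon$ could, if they were aligned, give the overlap matrix of the representations an eigenvalue of order $\epsilon p$. One has to show that no such alignment builds up in exponentially many days.

We do this by working with the probability distribution of the entire history of the net. As in the cavity method \cite{MPV}, we look at the history of one neuron given those of all others. It turns out to consist of $p$ chains with a weak interaction that is exactly quadratic, which we remove with the Gaussian decoupling used by Bauerschmidt and Bodineau \cite{BB}. We then redraw the histories of the $N$ neurons one after another. Such a sweep does not change the distribution, but it turns a history that is well behaved up to one moment into a history that is well behaved up to the next, except with exponentially small probability.

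The article is organized as follows. In section \ref{repr} we define the net and derive the overlaps of its representations. In section \ref{performance} we deduce how the net performs, and examine the role of condition (\ref{cond}).

\section{The representations in a network trained with its own activity}\label{repr}

\subsection{The learning rule and the dictionary}\label{model}

We use neurons with values $\pm1$. For zero thresholds and unit margin the rule of \cite{HL}, which is of the type studied in \cite{DO}, then takes the form $\Delta w_{ij}=N^{-1}(x_i-u_i)x_j$, where $u_i$ is the potential of neuron $i$. We add an input layer, two output layers, noise in the neurons and decay of the weights. We also let the changes induced during a day take effect together, overnight.

The words are the columns of two independent, uniformly random matrices $\Xi^0,\Xi^1\in\{\pm1\}^{N\times p}$. Columns with the same index $\mu$ are translations of each other. The input $V_n$ on day $n=0,1,\ldots$ is $\Xi^{n\bmod2}$ with each entry flipped independently with probability $b'$.

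Fix $0<b<\frac12$ and $0<\rho<1$. For a real matrix $U$, let $\fire(U)$ be the matrix $\sgn U$ with each entry flipped independently with probability $b$; we put $\sgn0=1$. Let $A_n$ and $W_n$ be the $N\times N$ matrices of afferent and recurrent weights. A word is processed in three steps, which we write for all words at once:
\begin{equation}\label{day}
\begin{aligned}
U_{n,1}&=A_nV_n+\sigma G_{n,1}, &\qquad Y_n&=\fire(U_{n,1}),\\
U_{n,2}&=W_nY_n+\sigma G_{n,2}, & Z_n&=\fire(U_{n,2}),\\
U_{n,3}&=W_nZ_n+\sigma G_{n,3}.
\end{aligned}
\end{equation}
The $G$'s have independent standard Gaussian entries. Column $\mu$ of $Z_n$ is the \emph{representation} of word $\mu$ on day $n$. It is this state that is learned:
\begin{equation}\label{night}
\begin{aligned}
A_{n+1}&=\rho\,[A_n+N^{-1}(Z_n-U_{n,1})V_n^T],\\
W_{n+1}&=\rho\,[W_n+N^{-1}\off((Z_n-U_{n,3})Z_n^T)],
\end{aligned}
\end{equation}
where $\off$ sets the diagonal to zero. Each language $L\in\{0,1\}$ has a noiseless output layer, which learns to repeat the words of that language when they are heard. With $\equiv$ denoting equal parity, its weights obey
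\begin{equation}\label{out}
B^L_{n+1}=\begin{cases}\rho\,[B^L_n+N^{-1}(V_n-B^L_nZ_n)Z_n^T]&(L\equiv n)\\ \rho\,B_n^L&(L\not\equiv n).\end{cases}
\end{equation}
The \emph{translations} given on day $n$ are the columns of $\sgn(B^L_nZ_n)$ with $L\not\equiv n$.

All weights start at zero. On days $0$ and $1$ the states in (\ref{day}) are imposed: $Y_0,Y_1,Z_0$ are independent and uniformly random, and $Z_1=\fire(Z_0)$. This is the only lesson. The updates are sums over the words of a day, so from day 2 on the order of the columns of $V_n$ is mere bookkeeping.

Throughout we assume
\begin{equation}\label{par}
0<\sigma\le\sigma_0,\qquad 1\le p\le\alpha N,\qquad 0\le b'\le\sigma^5,\qquad\text{where}\quad\alpha:=\sigma^{16},\quad\delta:=\sigma^4 ,
\end{equation}
and we take $N$ large for fixed $\sigma$. The exponents have not been optimized. The positive constants $\sigma_0,C,c$ and $\theta<1$ depend only on $b$, $\rho$ and the numbers $\ell,\gamma$ defined in section \ref{ideal}. A constant $c_\sigma$ may also depend on $\sigma$. Unnumbered constants may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

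It is convenient to label step $k$ of day $n$ by $s=3n+k$. We call $k$ the \emph{type} of $s$ and write $n=n(s)$. For types $1,2,3$, the state $X_s$ is $Y_n$, $Z_n$ and a dummy matrix of independent uniform signs, respectively. The \emph{key} $K_s$ is $V_n$ for type 1 and $X_{s-1}$ otherwise. The residual is $R_s=Z_{n(s)}-U_s$. Steps of type 1 or 2 on days $n\ge2$ are called \emph{free}. Put $\omega_{st}=\rho^{n(s)-n(t)}$ if $n(t)<n(s)$ and the types of $(s,t)$ are $(1,1)$, $(2,3)$ or $(3,3)$, and $\omega_{st}=0$ otherwise.

Let $x_{i,s},u_{i,s},k_{i,s},r_{i,s},G_{i,s}\in\mathbb R^p$ be the $i$-th rows of $X_s,U_s,K_s,R_s,G_s$, written as columns. Iterating (\ref{night}) we find
\begin{equation}\label{exact}
u_{i,s}=\sum_t\omega_{st}\,Q^i_{st}\,r_{i,t}+\sigma G_{i,s},\qquad Q^i_{st}=N^{-1}\sum_jk_{j,s}k_{j,t}^T ,
\end{equation}
where the term $j=i$ is omitted if $s$ has type 2 or 3. The row and column sums of $\omega$ are at most $2/(1-\rho)$. Hence a block matrix with blocks $\omega_{st}F_{st}$ has norm at most $C\max\|F_{st}\|$.

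\subsection{The net without crosstalk}\label{ideal}

We first guess the overlaps, by supposing that each state is a noisy copy of an earlier one. A \emph{scheme} assigns to certain steps $s$ a parent $s^-<s$. We need two schemes. In both, the parent of $Z_1$ is $Z_0$, and the parent of $Y_n$ is $Z_{n-2}$ for $n\ge2$. For $n\ge2$ the parent of $Z_n$ is $Z_{n-1}$ in the \emph{linked} scheme and $Z_{n-2}$ in the \emph{split} scheme. The other steps have no parent.

The \emph{copy process} of a scheme is the sequence of signs $x_s$ in which a sign without parent is uniform, and any other sign is its parent flipped with probability $b$, all choices being independent. Let $\Gamma_{st}=\E x_sx_t$. For $\omega_{st}\neq0$ we expect $Q^i_{st}\approx\bar Q_{st}I$, where $\bar Q_{st}=1[n(s)\equiv n(t)]$ for type 1 and $\bar Q_{st}=\Gamma_{s-1,t-1}$ otherwise. With this replacement the words decouple, and (\ref{exact}) becomes a scalar recursion
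\begin{equation}\label{scalar}
u_s=\sum_t\omega_{st}\bar Q_{st}\,(z_{n(t)}-u_t)+\sigma g_s,\qquad z_n:=x_{3n+2}.
\end{equation}
It defines $u$ as a linear function of arbitrary sequences $x$ and $g$. We call the scheme \emph{consistent} up to step $S$, with range $\ell\ge6$ and gap $\gamma>0$, if for $s\le S$
\begin{equation}\label{range}
u_s=\sum_{t=s-\ell}^{s-1}a_{st}x_t+\sigma\sum_{t=s-\ell}^{s}a'_{st}g_t,\qquad|a_{st}|,|a'_{st}|\le1,
\end{equation}
and if $a_{ss^-}-\sum_{t\ne s^-}|a_{st}|\ge\gamma$ for every free step $s\le S$. (Terms with $t<1$ are absent.) At a free step we then have, for all signs $x$,
\begin{equation}\label{gap}
\sgn u_s=x_{s^-}\qquad\text{whenever}\qquad\sigma\sum_{t=s-\ell}^s|g_t|<\gamma .
\end{equation}

To solve (\ref{scalar}), treat the afferent and the recurrent weights separately. Represent the keys by unit vectors with inner products $\bar Q$. Let $e_m$ be the key learned on day $m$, let $g_m$ be the noise of the corresponding step, and put $\tilde z_m=z_m-\sigma g_m$ and $P_m=I-e_me_m^T$. The potential for a key $f$ on day $n$ is $\langle w_n,f\rangle$ plus noise, where $w_0=0$ and $w_{m+1}=\rho(P_mw_m+\tilde z_me_m)$. Therefore
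\begin{equation}\label{kacz}
\langle w_n,f\rangle=\sum_{m<n}\rho^{n-m}a_m\tilde z_m,\qquad a_m=\langle e_m,P_{m+1}\cdots P_{n-1}f\rangle,\qquad\sum_ma_m^2\le|f|^2 .
\end{equation}
The last inequality holds because $P_m$ lowers the squared length by $a_m^2$.

For the afferent weights $e_n=e_{n-2}\perp e_{n-1}$. In both schemes this gives, for $n\ge2$,
\begin{equation}\label{u1}
u_{n,1}=\rho^2(z_{n-2}-\sigma g_{n-2,1})+\sigma g_{n,1}.
\end{equation}
For the recurrent weights in the linked scheme we have $\langle e_n,e_m\rangle=q^{|n-m|}$, so $e_n-qe_{n-1}$ is orthogonal to all $e_m$ with $m<n$. For $f=e_n$ only $a_{n-1}=q$ is non-zero. The key $Y_n$ has the same inner products with the $e_m$ as $qe_{n-2}$. For $f=e_{n-2}$ we get $a_{n-1}=q$ and $a_{n-2}=1-q^2$, and the remaining coefficients vanish because $P_{n-2}P_{n-1}e_{n-2}=-q(e_{n-1}-qe_{n-2})$. Thus, with $\tilde z_m=z_m-\sigma g_{m,3}$,
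\begin{align}
u_{n,2}&=\rho q\,[\,q\,\tilde z_{n-1}+\rho(1-q^2)\,\tilde z_{n-2}\,]+\sigma g_{n,2}&&(n\ge2),\label{u2}\\
u_{n,3}&=\rho q\,\tilde z_{n-1}+\sigma g_{n,3}&&(n\ge1).\nonumber
\end{align}
At the remaining steps $u_s=\sigma g_s$. We have shown:

\begin{lemma}\label{linked}
If (\ref{cond}) holds, the linked scheme is consistent up to every step, with $\ell=6$ and $\gamma=\min\{\rho^2,\ \rho q[q-\rho(1-q^2)]\}$.
\end{lemma}

Equations (\ref{u1}) and (\ref{u2}) display the mechanism. A word first evokes its own representation of two days ago. The recurrent weights then carry this state to the more recent representation of its translation. The rest of this section shows that crosstalk does not destroy this mechanism.

\subsection{Weakly coupled chains}

Fix a scheme that is consistent up to step $S$. We start with a standard property of one-dimensional systems.

\begin{lemma}\label{mix}
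Let $\lambda$ be a product probability measure on sites $1,\ldots,S$, and let $\pi\propto\exp(\sum_s\psi_s)\lambda$, where $|\psi_s|\le\beta$ and $\psi_s$ depends on the sites $s-\ell,\ldots,s$. Let $f$ be a product of at most three one-site functions. Let $f'$ depend on an interval of at most $\ell+1$ sites, at distance $d$ from the sites of $f$. Then
\[
|\Cov_\pi(f,f')|\le C\theta^{d}\,\|f\|_{L^2(\lambda)}\|f'\|_{L^2(\lambda)},
\]
where $C$ and $\theta<1$ depend only on $\beta$ and $\ell$.
\end{lemma}

\begin{proof}
A bounded number of sites meets a bounded number of the $\psi_s$. Their joint density with respect to $\lambda$, given all other sites, therefore lies in $[C^{-1},C]$. By averaging, the same is true given fewer sites or none. This settles the case of bounded $d$.

Under $\pi$, blocks of $\ell$ consecutive sites form a Markov chain with transition densities in $[C^{-1},C]$. By Doeblin's argument the chain forgets its starting point exponentially fast in total variation. One more transition turns this into a uniform bound on the densities, which are themselves at least $C^{-1}$. So, for $F$ and $F'$ on opposite sides of a gap of length $d\ge4\ell$,
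\[
|\pi(FF')-\pi(F)\pi(F')|\le C\theta^d\,\pi(|F|)\,\pi(|F'|).
\]
Write $f=f_-f_+$, with $f_-$ to the left and $f_+$ to the right of $f'$. Then both $\pi(ff')$ and $\pi(f)\pi(f')$ equal $\pi(f_-)\pi(f')\pi(f_+)$ up to $C\theta^d\lambda(|f|)\lambda(|f'|)$.
\end{proof}

Our sites carry variables $(x_s,g_s)\in\{\pm1\}\times\mathbb R$. Put $\psi^0_s=\log(1+qx_sx_{s^-})$ if $s$ has a parent, and $\psi_s^0=0$ if not. With $u$ given by (\ref{range}), put
\begin{equation}\label{psi}
\psi_s=\log(1+qx_s\sgn u_s)\quad(s\text{ free}),\qquad\psi_s=\psi_s^0\quad(\text{otherwise}).
\end{equation}
These functions are bounded by $\beta=-\log(1-q)$. Now take one such chain $\zeta^\mu$ for each word, collect all variables in $\zeta=(x,g)$, and let $x_s\in\{\pm1\}^p$ be the vector of signs at step $s$. For a symmetric matrix $J$ consider the distribution
\begin{equation}\label{nu}
\nu(\zeta)\propto\exp\Big(\sum_{\mu,s}\psi_s(\zeta^\mu)-\tfrac12|g|^2+\tfrac12\zeta^TJ\zeta\Big).
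\end{equation}

\begin{lemma}\label{chains}
There is an $\eta_0>0$, depending only on $b$ and $\ell$, with the following property. Suppose that $0<\eta\le\eta_0$ and
\begin{equation}\label{J}
|\zeta^TJ\zeta|\le\eta|x|^2+\eta_0|g|^2\qquad\text{for all real }\zeta=(x,g).
\end{equation}
Then, for all vectors $v$ and all $s,t\le S$,
\begin{equation}\label{concl}
\E_\nu e^{v\cdot\zeta}\le e^{C|v|^2},\qquad\|\E_\nu x_sx_t^T-\Gamma_{st}I\|\le C\big(\eta^{3/4}+e^{-c/\sigma^2}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Decoupling.} For a field $H=(h,h')$ let
\[
\Pi_H\propto\exp\Big(\sum_{\mu,s}\psi_s(\zeta^\mu)-\tfrac12(1+\eta_0)|g|^2+h\cdot x+h'\cdot g\Big).
\]
This is a product over $\mu$ of chains as in lemma \ref{mix}, in which $\lambda$ consists of biased signs and of Gaussians with variance at most 1. Apply that lemma to the functions $x_s$ and $\hat g_s=g_s-\lambda(g_s)$. It shows that the covariance matrix of $\Pi_H$ has norm at most some $C_0\ge1$, uniformly in $H$ and $\eta_0\geq0$. We choose $\eta_0=1/(4C_0)$.

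Let $D$ be the diagonal matrix of the form on the right of (\ref{J}), and put $M=(J+D)^{1/2}$, so that $M^2\le2D$. Note that $|x|^2$ is constant on sign vectors, and that $e^{|M\zeta|^2/2}\propto\int e^{-|\varphi|^2/2+M\varphi\cdot\zeta}d\varphi$. Hence the tilted distribution $\nu_v\propto e^{v\cdot\zeta}\nu$ is a mixture of the $\Pi_H$, with $H=v+M\varphi$, where $\varphi$ has density proportional to
\[
\exp\big(-\tfrac12|\varphi|^2+\Lambda(v+M\varphi)\big),\qquad\Lambda(H)=\log\Pi_0(e^{H\cdot\zeta}).
\]
The Hessian of the exponent is at most $-1+2\eta_0C_0=-\frac12$. For such a density the Brascamp--Lieb inequality \cite{BL} states that $\Var F\le2\E|\nabla F|^2$. For functions of $H$ this gives
\begin{equation}\label{BLH}
\Var\Phi(H)\le4\,\E\big[\eta|\nabla_h\Phi|^2+\eta_0|\nabla_{h'}\Phi|^2\big].
\end{equation}
Take $\Phi(H)=\Pi_H(w\cdot\zeta)$ with $|w|=1$; its gradient has length at most $C_0$. The law of total variance yields $\Var_{\nu_v}(w\cdot\zeta)\le C_0+4\eta_0C_0^2=2C_0$ for every $v$. So $\log\E_\nu e^{v\cdot\zeta}$ has Hessian at most $2C_0$. Since $\nu$ is even, the first inequality in (\ref{concl}) follows.

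From now on $v=0$. Then $H$ has an even distribution, and we write $\|\cdot\|_*$ for the $L^2$ norm with respect to it. By (\ref{BLH}), every component of $h$ has $\|\cdot\|_*$-norm at most $2\sqrt\eta$. Inequality (\ref{BLH}) also survives linear tilts of the law of $\varphi$, so every component of $h'$ satisfies $\E e^{\tau h'_{s\mu}}\le e^{\tau^2/2}$.

\emph{The Gaussian variables hardly influence the signs.} Fix $\mu$ and omit it from the notation. Let $\pi_H$ be the corresponding factor of $\Pi_H$, and let $\pi_H^0$ be the same chain with $\psi^0$ in place of $\psi$. Write $\varepsilon=e^{-c/\sigma^2}$. Under $\lambda$, averaged over $H$, each $g_t$ has Gaussian tails. By (\ref{gap}) the quantity $\|\psi_s-\psi_s^0\|_{L^2(\lambda)}$ therefore has $\|\cdot\|_*$-norm at most $C\varepsilon$.

Interpolate linearly between $\psi^0$ and $\psi$. The derivative of the mean of $f$ is $\sum_{t'}\Cov(f,\psi_{t'}-\psi^0_{t'})$, so lemma \ref{mix} gives
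\begin{equation}\label{compare}
\|\pi_H(f)-\pi_H^0(f)\|_*\le C\varepsilon\qquad\text{for }f=x_s,\ x_sx_t,\ \hat g_t,\ x_s\hat g_t .
\end{equation}
Under $\pi^0_H$ the signs are independent of $g$. Thus $\|\Cov_{\pi_H}(x_s,g_t)\|_*\le C\varepsilon$. The same covariance is always at most $C\theta^{|s-t|}$ in absolute value, and so
\[
\E\sum_t\Cov_{\pi_H}(x_s,g_t)^2\le C\varepsilon .
\]
By lemma \ref{mix} we also have $\sum_t\Cov_{\pi_H}(x_s,x_t)^2\le C$.

\emph{Different words.} The vector $\bar x_s=\Pi_H(x_s)\in\mathbb R^p$ is odd in $H$. Its component $\mu$ depends only on the fields of chain $\mu$, and its derivatives are the covariances just estimated. By (\ref{BLH}), $\E(w\cdot\bar x_s)^2\le C(\eta+\varepsilon)|w|^2$. Hence $\E\bar x_s\bar x_t^T$, and also its diagonal part, has norm at most $C(\eta+\varepsilon)$. The chains are independent given $H$, so this matrix has the same off-diagonal entries as $\E_\nu x_sx_t^T$.

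\emph{The same word.} By (\ref{compare}), a diagonal entry of $\E_\nu x_sx_t^T$ equals $\E\,\pi^0_H(x_sx_t)$ up to $C\varepsilon$. Under $\pi_0^0$ the signs form the copy process, so
\[
\pi^0_H(x_sx_t)-\Gamma_{st}=\int_0^1\sum_{t'}h_{t'}\Cov_{\pi^0_{\tau H}}(x_sx_t,x_{t'})\,d\tau .
\]
In absolute value the covariance is at most $C\theta^{d}$, where $d$ is the distance from $t'$ to $\{s,t\}$. It is also at most $|\pi^0_{\tau H}(x_sx_tx_{t'})|+|\pi^0_{\tau H}(x_{t'})|$. These odd moments vanish at $\tau=0$. Differentiating them in $\tau$ and using lemma \ref{mix} once more, we see that their $\|\cdot\|_*$-norms are at most $C\sqrt\eta$. So the covariance has $\|\cdot\|_*$-norm at most $C\theta^{d/2}\eta^{1/4}$, the geometric mean of the two bounds. The Cauchy--Schwarz inequality now gives $|\E\,\pi_H^0(x_sx_t)-\Gamma_{st}|\le C\eta^{3/4}$.
\end{proof}

\subsection{The history of a single neuron}

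We return to the real net. Until further notice we condition on the input, and assume that on all days considered
\begin{equation}\label{input}
\|N^{-1}V_n^TV_m-1[n\equiv m]\,I\|\le\delta .
\end{equation}
The \emph{history} of neuron $i$ is $(x_{i,s},u_{i,s})_{s\le S}$, and a \emph{configuration} consists of all $N$ histories. Multiplying the transition probabilities of the successive steps, we find that the law $\Prob_S$ of the configuration has density proportional to
\begin{equation}\label{density}
\exp\Big(\sum_{i,\mu,s}\psi_s-\tfrac12\sum_{i,s}|G_{i,s}|^2\Big).
\end{equation}
Here $\psi_s$ is the expression (\ref{psi}), evaluated at the states and potentials of neuron $i$ for word $\mu$, and $G$ is regarded as a function of the configuration through (\ref{exact}).

A superscript $-i$ will mean that row $i$ is deleted. Let $\mathcal N$ be the set of configurations in which
\begin{equation}\label{N}
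\|(R_t^{-i})^TG_s^{-i}\|\le3\sqrt{\alpha N}\,\|R_t^{-i}\|\qquad\text{for all }i,\text{ all }s\le S\text{ and }n(t)<n(s).
\end{equation}
Under $\Prob_S$ the matrix $G_s$ is standard Gaussian and independent of $R_t$. Only its projection on the at most $p$-dimensional column space of $R_t^{-i}$ matters in (\ref{N}). The norm of a standard Gaussian $k\times l$ matrix exceeds $\sqrt k+\sqrt l+\tau$ with probability at most $e^{-\tau^2/2}$ \cite{Ver}. Hence
\begin{equation}\label{PN}
\Prob_S(\mathcal N^c)\le NS^2e^{-\alpha N/2}.
\end{equation}

\begin{lemma}\label{one}
Consider a neuron $i$ and a configuration in $\mathcal N$ such that
\begin{equation}\label{env}
\Big\|N^{-1}\sum_{j\ne i}x_{j,s}x_{j,t}^T-\Gamma_{st}I\Big\|\le4\delta\quad(s,t<S),\qquad\|R_t^{-i}\|\le C_2\sqrt N\quad(n(t)<n(S)).
\end{equation}
If $\sigma_0$ is small enough, depending also on $C_2$, then the conditional law of the history of neuron $i$, given all other histories, satisfies
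\[
\E e^{v\cdot x_{i,s}}\le e^{C|v|^2},\qquad\E e^{v\cdot u_{i,s}}\le e^{C|v|^2},\qquad\|\E x_{i,s}x_{i,t}^T-\Gamma_{st}I\|\le\delta/2\qquad(s,t\le S),
\]
with $C$ independent of $C_2$.
\end{lemma}

Note that the conclusion improves on the hypothesis in two ways: the error is smaller, and the last step $S$ is included.

\begin{proof}
Write $(x,u)$ for the history of neuron $i$. Replace $u$ by the variables $g$ defined, word by word, through (\ref{scalar}). This change of variables is triangular and has a constant Jacobian. We show that in the variables $\zeta=(x,g)$ the conditional law has the form (\ref{nu}). The $\psi$'s of neuron $i$ are as required, and those of the other neurons are constant. It remains to treat the Gaussian terms in (\ref{density}).

\emph{The action of the net on the neuron.} Subtracting (\ref{scalar}) from (\ref{exact}) gives
\[
G_{i,s}=g_s-\Delta_s,\qquad\Delta_s=\sigma^{-1}\sum_t\omega_{st}(Q^i_{st}-\bar Q_{st}I)\,r_{i,t}.
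\]
The matrices $Q^i_{st}$ do not involve neuron $i$. By (\ref{range}), the vector of the $r_{i,t}$ is a linear function of $\zeta$, with length at most $C|\zeta|$. So $\Delta$ is linear in $\zeta$, and $|\Delta|\le C\sigma^3|\zeta|$ by (\ref{input}) and (\ref{env}). The contribution to $\zeta^TJ\zeta$ is $2g\cdot\Delta-|\Delta|^2$. For small $\sigma$ its absolute value is at most
\[
\tfrac12\eta_0|g|^2+(1+2/\eta_0)|\Delta|^2\le\eta_0|g|^2+C\sigma^6|x|^2 .
\]

\emph{The action of the neuron on the net.} This occurs only at steps $s$ of type 2 or 3, through the outgoing weights of neuron $i$. These form the vector
\[
w_s(x)=N^{-1}\sum_t\omega_{st}R_t^{-i}x_{t-1}\in\mathbb R^{N-1}.
\]
It is linear in $x$, because the potentials of the other neurons, and hence their residuals, are held fixed. We have $\sigma G_s^{-i}=E_s-w_s(x)x_{s-1}^T$, where $E_s$ depends only on the other histories. Since $|x_{s-1}|^2=p$, the contribution to $\zeta^TJ\zeta$ is, up to a constant, the quadratic form
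\begin{equation}\label{feedback}
\sigma^{-2}\sum_s\big[\,2w_s(x)^TE_sx_{s-1}-p\,|w_s(x)|^2\,\big].
\end{equation}
To estimate $E_s$ we evaluate it in the given configuration, where (\ref{N}) holds and $|w_s|\le C'\sqrt{p/N}$. Here $C'$ denotes constants that may depend on $C_2$. We obtain
\[
N^{-1}\|(R_t^{-i})^TE_s\|\le C'(\sigma\sqrt\alpha+\alpha).
\]
Moreover $p|w_s(x)|^2\le C'\alpha\,(\sum_t\omega_{st}|x_{t-1}|)^2$ for all real $x$. So (\ref{feedback}) is at most $C'\sigma^{-2}\sqrt\alpha\,|x|^2=C'\sigma^6|x|^2$ in absolute value.

Hence (\ref{J}) holds with $\eta=C'\sigma^6\le\eta_0$. Lemma \ref{chains} and (\ref{range}) give the exponential moments. The error in the second moments is at most $C'\sigma^{9/2}+Ce^{-c/\sigma^2}$, which is less than $\sigma^4/2$ for small $\sigma$.
\end{proof}

\subsection{The Gibbs sweep}

We need one routine estimate on sums of random matrices.

\begin{lemma}\label{conc}
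Let $\xi_j,\xi_j'\in\mathbb R^p$ $(j=1,\ldots,N)$ be adapted to a filtration $\mathcal F_j$. Suppose that $\E[e^{v\cdot\xi_j}\mid\mathcal F_{j-1}]\le e^{C|v|^2}$ for all $v$, and likewise for $\xi'_j$. There is a $C_1$, depending only on $C$, such that with probability at least $1-e^{-c_\sigma N}$
\begin{align*}
\Big\|\sum_{j\le i}\big(\xi_j\xi_j'^T-\E[\xi_j\xi_j'^T\mid\mathcal F_{j-1}]\big)\Big\|&\le\delta N/2&&\text{for all }i\le N,\\
\Big\|\sum_{j\in\I}\xi_j\xi_j^T\Big\|&\le C_1|\I|\log(eN/|\I|)&&\text{for all sets $\I$ with }|\I|\ge\alpha N .
\end{align*}
\end{lemma}

\begin{proof}
Up to a factor 2, both norms can be computed on a $\frac14$-net of the unit sphere with at most $9^p$ points \cite{Ver}. For unit vectors $v,w$ the products $(v\cdot\xi_j)(w\cdot\xi'_j)$ are conditionally sub-exponential. Bernstein's inequality for martingales bounds the probability that the first inequality fails by $2N\,81^pe^{-c\delta^2N}$. This is exponentially small because $p\le\delta^4N$.

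For the second inequality, $\E\exp(c\sum_{j\in\I}(v\cdot\xi_j)^2)\le2^{|\I|}$. For $k\ge\alpha N\ge p$ there are at most $(9eN/k)^k$ pairs $(\I,v)$ with $|\I|=k$. If $C_1$ is large, Markov's inequality bounds the total probability of failure by $\sum_{k\ge\alpha N}e^{-k}$.
\end{proof}

Let $C_1$ be the constant that lemma \ref{conc} assigns to the $C$ of lemma \ref{one}, and put $C_2=2+\sqrt{2C_1}$. Let $\G_S$ be the event that for all $s,t\le S$
\begin{align}
\Big\|\sum_{j\le i}(x_{j,s}x_{j,t}^T-\Gamma_{st}I)\Big\|&\le\delta N&&(i\le N),\label{G1}\\
\Big\|\sum_{j\in\I}x_{j,s}x_{j,s}^T\Big\|,\ \Big\|\sum_{j\in\I}u_{j,s}u_{j,s}^T\Big\|&\le C_1|\I|\log(eN/|\I|)&&(|\I|\ge\alpha N).\label{G2}
\end{align}
The event $\G_0$ is certain. We now compare $\G_S$ with $\G_{S-1}$.

Draw a configuration $\mathcal C_0$ from $\Prob_S$. For $i=1,\ldots,N$, obtain $\mathcal C_i$ from $\mathcal C_{i-1}$ by redrawing the history of neuron $i$ from its conditional law given the others. \emph{Every $\mathcal C_i$ has the law $\Prob_S$.} Let $\mathcal F_i$ be generated by $\mathcal C_0,\ldots,\mathcal C_i$. Let $\mathcal E_i\in\mathcal F_i$ be the event that
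\begin{itemize}
\item $\mathcal C_0\in\G_{S-1}$, and $\mathcal C_0,\ldots,\mathcal C_i\in\mathcal N$;
\item for all $s,t\le S$, the new histories satisfy (\ref{G1}) for all partial sums up to $i$, as well as $\|\sum_{j\le i}u_{j,s}u_{j,s}^T\|\le C_1N$.
\end{itemize}
These events decrease with $i$.

On $\mathcal E_{i-1}$ lemma \ref{one} applies to neuron $i$ and the configuration $\mathcal C_{i-1}$. Indeed, in the first condition of (\ref{env}) the new histories $j<i$ contribute an error of at most $\delta$. The old histories $j>i$ form a difference of two partial sums, and contribute at most $2\delta$. The missing neuron contributes $1/N\le\delta$. The second condition holds because $\|Z_{n(t)}^{-i}\|\le2\sqrt N$ and $\|U_t^{-i}\|^2\le2C_1N$.

Multiply the new history of each neuron $i$ by the indicator of $\mathcal E_{i-1}$. By lemma \ref{one}, the resulting vectors $x_{i,s}$ and $u_{i,s}$ satisfy the hypothesis of lemma \ref{conc}. The conclusions of that lemma therefore hold for all pairs $(x_{i,s},x_{i,t})$ and all $u_{i,s}$, except with probability $2S^2e^{-c_\sigma N}$.

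Suppose that they hold, that $\mathcal C_0\in\G_{S-1}$, and that all $\mathcal C_i$ lie in $\mathcal N$. Then $\mathcal E_0$ occurs. If $\mathcal E_{i-1}$ occurs, the first $i$ indicators equal one. The $i$-th partial sum in (\ref{G1}) is then at most $\delta N/2+i\delta/2\le\delta N$, and the bound on the potentials follows by taking for $\I$ the set of all neurons. So $\mathcal E_i$ occurs. By induction all indicators equal one, and $\mathcal C_N\in\G_S$.

Since $\mathcal C_0$ and $\mathcal C_N$ have the same law, we conclude with (\ref{PN}) that
\begin{equation}\label{step}
\Prob(\G_S)\ge\Prob(\G_{S-1})-CN^2S^2e^{-c_\sigma N}.
\end{equation}
The probability of $\G_{S-1}$ does not depend on the horizon, so we may iterate (\ref{step}). This gives $\Prob(\G_S^c)\le CN^2S^3e^{-c_\sigma N}$.

It remains to remove the conditioning on the input. For fixed $n,m$ the rows of the pair $(V_n,V_m)$ are independent, and each row of either matrix consists of independent uniform signs. The mean of $N^{-1}V_n^TV_m$ is within $4b'\le\delta/2$ of $1[n\equiv m]I$. By lemma \ref{conc}, assumption (\ref{input}) fails with probability at most $S^2e^{-c_\sigma N}$. We have arrived at the central result of this article.

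\begin{theorem}\label{main}
Consider the net (\ref{day})--(\ref{night}) under the assumptions (\ref{par}), with $\sigma_0$ small and $N$ large. Let a scheme be consistent up to a step $S\le e^{c_\sigma N}$, with fixed range and gap. Then (\ref{input}) and $\G_S$ hold with probability at least $1-e^{-c_\sigma N}$.

In particular, if $q>\rho(1-q^2)$, then with probability at least $1-e^{-c_\sigma N}$
\begin{equation}\label{overlap}
\big\|N^{-1}Z_n^TZ_m-q^{|n-m|}I\big\|\le\sigma^4\qquad\text{for all days }n,m\le e^{c_\sigma N}.
\end{equation}
\end{theorem}

The second statement follows from lemma \ref{linked} and from (\ref{G1}) with $i=N$.

\section{The performance of the network}\label{performance}

For $m=n-1$, equation (\ref{overlap}) says that the representation of a word always resembles that of its translation, and that of no other word. For large $|n-m|$ it says that the representation has become nearly orthogonal to what it was. We now express this in terms of the output, the basins and the weights.

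In sections \ref{transl}--\ref{weights} we assume (\ref{cond}) and work on the event of theorem \ref{main}. We may also assume that $\|G_s\|\le3\sqrt N$, and that each column of $V_n$ differs from its word in at most $2\sigma^5N$ places. The probability that either fails within $e^{c_\sigma N}$ days is exponentially small. A hat on a matrix denotes division by $\sqrt N$, and $O(\cdot)$ refers to the operator norm.

\subsection{Translation}\label{transl}

For $L\equiv n$, rule (\ref{out}) reads $B^L_{n+1}=\rho[B^L_n(I-\hat Z_n\hat Z_n^T)+\hat V_n\hat Z_n^T]$. Since $\|\hat Z_n\|^2\le2$, the matrix $I-\hat Z_n\hat Z_n^T$ has norm at most 1. Therefore $\|B_n^L\|\le C$, and (\ref{out}) gives
\begin{equation}\label{expand}
B_n^L=\sum_{m<n}\rho^{n-m}F_m\hat Z_m^T,\qquad\|F_m\|\le C .
\end{equation}
Now let $L\not\equiv n$. By (\ref{overlap}),
\[
B_n^L\hat Z_n=\rho q\,\hat V_{n-1}+\rho B^L_{n-1}(\hat Z_n-q\hat Z_{n-1})+O(\delta).
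\]
We also have $\hat Z_m^T(\hat Z_n-q\hat Z_{n-1})=O(\delta)$ for all $m<n$, so the middle term is $O(\delta)$ by (\ref{expand}). Each column of $B_n^LZ_n-\rho qV_{n-1}$ thus has squared length at most $C\delta^2N$. An entry of the wrong sign contributes at least $\rho^2q^2$ to this. Hence every translation differs from the correct word in at most $(C\sigma^8+2\sigma^5)N\le\sigma^4N$ places.

\subsection{The basins of the roaming fixed points}

Let $D_m$ be the diagonal part of $\hat R_{m,3}\hat Z_m^T$. By (\ref{G2}) we have $\|\hat R_{m,3}\|\le C$. The rows of $\hat Z_m$ have squared length $p/N$, so $\|D_m\|_F^2\le\alpha\|\hat R_{m,3}\|_F^2\le C\alpha p$. According to (\ref{night}),
\begin{equation}\label{Wexp}
W_n=\sum_{m<n}\rho^{n-m}\big(\hat R_{m,3}\hat Z_m^T-D_m\big).
\end{equation}
Since $\hat R_{n,3}=\hat Z_n-W_n\hat Z_n+O(\sigma)$ and $\hat Z_n^T\hat Z_n=I+O(\delta)$, we also have $W_{n+1}\hat Z_n=\rho\hat Z_n-\rho D_n\hat Z_n+O(\sigma)$. For a sign vector $z$ one has $|D_mz|=\|D_m\|_F\le C\alpha\sqrt N$. Every column $z$ of $Z_n$ therefore satisfies
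\begin{equation}\label{fixed}
|W_{n+1}z-\rho z|\le C\sigma\sqrt N .
\end{equation}

Let $\dist(x,z)$ be the fraction of places in which two states differ. Suppose that $\dist(x,z)=d\le d_0$, where $\alpha\le d_0\le\frac12$. Apply (\ref{G2}) to a set of $\lceil d_0N\rceil$ neurons that contains these places. It gives $|\hat Z_m^T(x-z)|^2\le Cd_0\log(e/d_0)\,dN$. With (\ref{Wexp}) and (\ref{fixed}) we obtain
\[
|W_{n+1}x-\rho z|^2\le CN\big[\sigma^2+d\,d_0\log(e/d_0)\big].
\]
Each wrong sign contributes at least $\rho^2$ to the left-hand side. If $d_0$ is a sufficiently small constant, then $\sgn(W_{n+1}x)$ lies within a distance $d/2+C\sigma^2$ of $z$. We fix such a $d_0$, and then take $\sigma_0$ so small that $\alpha\le d_0$ and $2C\sigma^2\le d_0$.

\subsection{The renewal of the weights}\label{weights}

The afferent weights obey
\[
A_{n+1}^T=\rho\big[(I-\hat V_n\hat V_n^T)A_n^T+\hat V_n(\hat Z_n-\sigma\hat G_{n,1})^T\big],
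\]
where $I-\hat V_n\hat V_n^T$ has norm at most 1. Together with (\ref{expand}) and (\ref{Wexp}), this shows that each of $M=A^T,W,B^0,B^1$ has the form
\[
M_n=\sum_{k<n}\rho^{n-k}F_{nk}\hat Z_k^T+M_n',\qquad\|F_{nk}\|\le C,\qquad\|M_n'\|_F\le C\sigma\sqrt p .
\]
Write $\langle M,M'\rangle=\sum_{ij}M_{ij}M'_{ij}$. By (\ref{overlap}), $|\langle F_{nk}\hat Z_k^T,F_{ml}\hat Z_l^T\rangle|\le Cp\,(q^{|k-l|}+\delta)$. We sum over $k$ and $l$, using $(n-k)+|k-l|+(m-l)\ge|n-m|$, and find
\[
|\langle M_n,M_m\rangle|\le Cp\,(\theta^{|n-m|}+\sigma),\qquad\theta=\max(\rho,q)^{1/2}.
\]
On the other hand $\|M_n\|_F\ge c\sqrt p$ for $n\ge2$. For $W$ this follows from (\ref{fixed}), and for $A$ from $A_{n+1}\hat V_n=\rho\hat Z_n+O(\sigma)$. For $B^L$ it follows from $B^L_{n+1}\hat Z_n=\rho\hat V_n+O(\delta)$ and $B^L_{n+2}=\rho B^L_{n+1}$, where $L\equiv n$.

The results of these three subsections can be collected as follows.

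\begin{theorem}\label{perf}
Let $0<b<\frac12$ and $0<\rho<1$ be such that $q=1-2b$ satisfies $q>\rho(1-q^2)$. There are $\sigma_0,d_0,C>0$ and $\theta<1$, depending only on $b$ and $\rho$, with the following property. Let $0<\sigma\le\sigma_0$, $b'\le\sigma^5$ and $1\le p\le\sigma^{16}N$, and let $N$ be large. Then, with probability at least $1-e^{-c_\sigma N}$, the net of section \ref{model} satisfies (\ref{overlap}) and the following, for all days $2\le n,m\le e^{c_\sigma N}$.
\begin{enumerate}
\item[(a)] Every word heard on day $n$ is translated with at most $\sigma^4N$ wrong bits.
\item[(b)] For every column $z$ of $Z_n$ and every state $x$ with $\dist(x,z)\le d_0$,
\[
\dist\big(\sgn(W_{n+1}x),z\big)\le\tfrac12\dist(x,z)+C\sigma^2 .
\]
\item[(c)] Each of the weight matrices $M=A,W,B^0,B^1$ satisfies
\[
|\langle M_n,M_m\rangle|\le C\big(\theta^{|n-m|}+\sigma\big)\,\|M_n\|_F\|M_m\|_F .
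\]
\end{enumerate}
\end{theorem}

The time span in (\ref{overlap}) is optimal up to the constant in the exponent. Whatever the past, the first column of $Z_n$ is the opposite of the first column of $Z_{n-1}$ with probability at least $b^N$. So (\ref{overlap}) is violated within $b^{-2N}$ days, with probability tending to one.

\subsection{The condition on the noise and the decay}

Finally, suppose that $q<\rho(1-q^2)$. In (\ref{u2}) the older representation now outweighs the more recent one. We show that the split scheme is consistent up to any fixed day $T$.

By (\ref{kacz}), the form (\ref{range}) holds with $\ell=3T+3$. Equation (\ref{u1}) gives the gap at steps of type 1. In the split scheme the representations lie on a path $\ldots,Z_4,Z_2,Z_0,Z_1,Z_3,\ldots$, on which $Z_n$ and $Z_{n-1}$ are $n$ edges apart. For the step of type 2 on day $n\ge2$, put $\chi=\langle e_{n-1},e_{n-2}\rangle=q^{n-1}$. Up to the factor $q$ the key is again $f=e_{n-2}$, and (\ref{kacz}) gives
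\[
a_{n-1}=\chi,\qquad a_{n-2}=1-\chi^2,\qquad\sum_{m\le n-3}a_m^2\le1-\chi^2-(1-\chi^2)^2\le\chi^2 .
\]
By the Cauchy--Schwarz inequality, the parent $z_{n-2}$ outweighs all other terms if
\begin{equation}\label{splitgap}
\rho(1-\chi^2)>\chi\,\big(1+\sqrt{n-2}\,\big).
\end{equation}
For $n=2$ this is our assumption. For $n\ge3$ the left-hand side is at least $\rho(1-q^4)>q(1+q^2)\ge2q^2$. The right-hand side equals $2q^2$ for $n=3$. It decreases afterwards, because $q<1-q^2$ implies $q<0.62$, whereas $1+\sqrt{n-2}$ grows by a factor of at most $1.21$ per day. So (\ref{splitgap}) holds for all $n\ge2$, and theorem \ref{main} yields:

\begin{theorem}\label{split}
Let $q<\rho(1-q^2)$ and fix $T\ge1$. Assume (\ref{par}), with $\sigma_0$ depending on $b$, $\rho$ and $T$, and let $N$ be large. Then, with probability at least $1-e^{-c_\sigma N}$,
\[
\big\|N^{-1}Z_n^TZ_{n-1}-q^{\,n}I\big\|\le\sigma^4\qquad(1\le n\le T).
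\]
\end{theorem}

Thus, in the limit of weak noise and small load, the curve $q=\rho(1-q^2)$ separates nets in which a word and its translation drift together from nets in which they drift apart.

\section{Conclusions}

The roaming of fixed points observed in \cite{HL} need not be confined to the neighbourhood of a standard pattern. In the net studied here each representation has, up to a small error, the overlaps of a free random walk on the hypercube, and the weight matrices are renewed along with it. Nevertheless a dictionary whose size is proportional to $N$, taught only once, is kept for a time exponential in $N$. What persists is the relation between the representations, equation (\ref{overlap}). The same property of the learning rule causes the drift and preserves this relation: the state learned last is the one that attracts.

The proof requires condition (\ref{cond}), a small load, weakly perturbed words and a weak but non-zero noise in the potentials. It also uses that the weights are updated once a day. With an update after every word, the matrices $Q^i_{st}$ would have to be cut off along the diagonal, and such a triangular truncation can raise an operator norm by a factor of order $\log p$. We have not treated that case, and we have not determined the largest load at which the dictionary survives.

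\end{document}
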